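\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\avg}{avg}

\title{Generic Uniqueness in Latent Process Generator Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent process generator matching learns a generator whose Kolmogorov forward equation is solved by the marginals of an image process $\Phi(Y_t)$. To sample with this generator one needs the solution to be unique. The existing theorem assumes uniqueness, which can fail even for smooth $\Phi$. We prove it for almost every observation map into $\R^d$, provided that the latent law has sufficiently large correlation dimension. No continuity or ellipticity of the coefficients is required. For flows with additive noise and jumps, dimension $d+2$ gives uniqueness among paths dominated by the target, and a strong solution of the sampling equation. For arbitrary, possibly degenerate, diffusion coefficients, dimension $d+4$ does the same. If the dimension exceeds both this threshold and $2d$, uniqueness holds among all probability paths. For $d\ge2$, we show that $d+2$ is optimal for uniqueness and that $d+4$ is optimal for strong solvability.
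\end{abstract}

\section{Introduction}

Many generative models are trained on a process $Y_t$ that carries more information than the state $\Phi(Y_t)$ seen by the network. Billera, Nordlinder and Murrell \cite[Theorem~3.2]{BNM} show that, if $Y$ has generator $W_t$, the marginals of $\Phi(Y_t)$ solve the Kolmogorov forward equation (KFE) of
\[
L_tf(x)=\E[W_t(f\circ\Phi)(Y_t)\mid\Phi(Y_t)=x].
\]
To conclude that $L_t$ can be used for generation, they assume that this equation has no other solution. They call this hypothesis \emph{KFE sufficiency}. It concerns the intractable operator $L_t$, and they show that it fails for a smooth function of a Brownian motion. They leave open when it may be expected to hold.

We derive KFE sufficiency from a condition on the latent law. Let $\Phi$ take values in $\R^d$, let $\Psi$ be a vector of further features of the latent state, and consider the maps $\Phi+\theta\Psi$, where $\theta$ is a matrix. If the law of $(\Phi,\Psi)(Y_t)$ has correlation dimension $s$, then Theorem~\ref{thm:main} gives the following for almost every $\theta$.
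\begin{center}
\begin{tabular}{lcc}
 & no noise or additive noise & general noise\\ \hline
uniqueness among dominated paths, strong solution & $s\ge d+2$ & $s\ge d+4$\\
uniqueness among all probability paths & $s>\max(2d,d+2)$ & $s>\max(2d,d+4)$
\end{tabular}
\end{center}
Jumps are allowed in both columns. The latent coefficients need only be measurable, subject to growth bounds, and the latent equation may itself be ill posed. Neither threshold in the first row can be lowered when $d\ge2$ (Theorem~\ref{thm:sharp}). In particular, for a bounded latent flow with a bounded density, hiding two generic coordinates forces uniqueness among dominated paths, while hiding one does not.

\section{Earlier Work}

\subsection{Generator Matching and its latent extensions}
Generator Matching \cite{GM} includes uniqueness for the KFE among its standing assumptions. The pushforward theorem of \cite{BNM} keeps this assumption, as does the later treatment of auxiliary processes in \cite{RYT}. For rectified flows, Hertrich, Chambolle and Delon \cite{HCD} give a coupling whose sampling equation is ill posed. They prove well-posedness when the conditional law of the noise given the data is smooth; see also \cite{CH}. Cont \cite{Cont} treats the probability flow equation under Sobolev or BV assumptions on the score. We assume no smoothness of conditional laws or scores.

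\subsection{Markovian projections}
The formula for $L_t$ goes back to the mimicking theorem of Gy\"ongy \cite{Gy}, extended in \cite{BS,LL}. These results construct some solution of the projected equation with the right marginals, and do not exclude other solutions. Bentata and Cont \cite{BC} obtain uniqueness by assuming continuity and non-degeneracy of the projected coefficients.

\subsection{Equations with rough coefficients}
Uniqueness among solutions with bounded density is the subject of the theory of DiPerna and Lions \cite{DL,Amb,Fig}. We use the logarithmic functional of Crippa and De Lellis \cite{CDL}, in its stochastic \cite{RZ,CJ} and Osgood--Sobolev \cite{LiLuo,Luo} forms. Recent developments include \cite{DPF,LM}. One-sided difference estimates are used for uniqueness of trajectories in \cite{CC}, and Sobolev regularity of square roots is studied in \cite{LV}. These works start from regularity hypotheses. Here the regularity has to be derived, and it is obtained for the density and flux rather than for the coefficients. Our counterexamples follow ideas of Aizenman \cite{Aiz}, Depauw \cite{Dep} and Tsirelson \cite{Tsi}, and use alternating shears as in \cite{DEIJ}.

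\subsection{Projection theorems}
Typical projections of a high-dimensional measure have Sobolev densities. This line of work runs from Marstrand \cite{Mar} and Kaufman \cite{Kau} to Peres and Schlag \cite{PS}. Linear perturbations of a fixed nonlinear map are used in \cite{HK}. Lemma~\ref{lem:freq} is a version of the standard Fourier estimate in this subject. To our knowledge, its application to the projected forward equation and the resulting thresholds are new.

\section{Generic Pushforward Generator Matching}

\subsection{Latent processes and observation maps}
Let $(Y_t)_{0\le t\le1}$ be a progressively measurable process in a Polish space $\cY$, with marginals $p_t^\cY$. Let $\Phi\colon\cY\to\R^d$ and $\Psi\colon\cY\to\R^m$ be Borel, and put $\Xi=(\Phi,\Psi)$. For $\theta\in\R^{d\times m}$ define
\[
\Theta=(I\ \ \theta),\qquad \Phi_\theta=\Theta\Xi=\Phi+\theta\Psi,\qquad p_t=(\Phi_\theta)_\#p_t^\cY .
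\]
The matrix $\theta$ is fixed before training and is not a network parameter.

\begin{assumption}[Latent dynamics]\label{ass:dyn}
The process $\Xi(Y_t)$ is c\`adl\`ag, and continuous at $t=1$. There are a Borel drift $\beta_t(y)$, a Borel positive semidefinite matrix $\alpha_t(y)$ and a kernel $\gamma_t(y,dh)$ with the following properties. For $f\in C_b^2(\R^{d+m})$ put
\[
W_t(f\circ\Xi)=\beta_t\cdot\nabla f(\Xi)+\tfrac12\alpha_t:\nabla^2f(\Xi)+\int[f(\Xi+h)-f(\Xi)]\,\gamma_t(\cdot,dh).
\]
Then $f(\Xi(Y_t))-\int_0^tW_r(f\circ\Xi)(Y_r)\,dr$ is a martingale on $[0,1)$. For every $\theta$ and $T<1$ there is $C$ such that, for all $t\le T$ and $p_t^\cY$-a.e.\ $y$,
\[
\gamma_t(y,\R^{d+m})\le C,\qquad
|\Theta\beta_t(y)|+|\Theta\alpha_t(y)\Theta^\top|^{1/2}+\int|\Theta h|\,\gamma_t(y,dh)\le C(1+|\Phi_\theta(y)|).
\]
\end{assumption}

We set $\ell=1$ if the noise is \emph{additive}, meaning that $\alpha$ is a locally bounded function of $t$ alone. This includes $\alpha=0$. Otherwise we set $\ell=2$.

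\begin{assumption}[Latent dimension $s$]\label{ass:dim}
Let $w_t=1+|\beta_t|+|\alpha_t|$, let $Y_t'$ be an independent copy of $Y_t$, and put
\[
K_t^2=\sup_{r>0}\ (r\wedge1)^{-s}\,\E\big[w_t(Y_t)w_t(Y_t')\one\{|\Xi(Y_t)-\Xi(Y'_t)|\le r\}\big].
\]
Then $\int_0^TK_t\,dt<\infty$ for every $T<1$.
\end{assumption}

For bounded coefficients the weights can be dropped. The condition is then the usual correlation dimension bound $\PR(|\Xi(Y_t)-\Xi(Y_t')|\le r)\lesssim r^s$. It allows singular laws, and it is enough to check it with $\Psi$ in place of $\Xi$.

\subsection{Marginal generators}
\begin{definition}
A Borel triple $(b,a,\kappa)$ of a drift, a positive semidefinite matrix and a jump kernel on $\R^d$ is \emph{admissible} if, for each $T<1$,
\[
\sup_{t\le T,\,x\in\R^d}\ \Big[\kappa_t(x,\R^d)+\frac{|b_t(x)|+|a_t(x)|^{1/2}+\int|h|\,\kappa_t(x,dh)}{1+|x|}\Big]<\infty .
\]
Its generator is $L_tf=b_t\cdot\nabla f+\frac12a_t:\nabla^2f+\int[f(\cdot+h)-f]\,\kappa_t(\cdot,dh)$. A \emph{solution of the KFE} is a weakly continuous probability path $(q_t)_{0\le t\le1}$ with
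\[
\langle q_t,f\rangle=\langle q_0,f\rangle+\int_0^t\langle q_r,L_rf\rangle\,dr,\qquad f\in C_c^2(\R^d),\quad t<1 .
\]
It is \emph{dominated} if for each $T<1$ there is $C$ with $q_t\le Cp_t$ for all $t\le T$.
\end{definition}

\begin{definition}
A \emph{version of the marginal generator} is an admissible triple that agrees, $p_t(dx)\,dt$-a.e., with
\[
\E\big[\big(\Theta\beta_t(Y_t),\ \Theta\alpha_t(Y_t)\Theta^\top,\ \Theta_\#\gamma_t(Y_t,\cdot)\big)\ \big|\ \Phi_\theta(Y_t)=x\big].
\]
When $\ell=1$ we take $a_t=\Theta\alpha_t\Theta^\top$ everywhere.
\end{definition}

This is the pushforward generator of \cite{BNM} for the map $\Phi_\theta$. On $[0,T]$, with $T<1$, it is simulated by the \emph{sampling equation}
\begin{equation}\label{eq:sde}
dX_t=b_t(X_t)\,dt+\sigma_t(X_t)\,dB_t+\int_0^1g_t(X_{t-},u)\,N(dt,du),\qquad \sigma=\sqrt a .
\end{equation}
Here $B$ is a Brownian motion, $\Lambda$ bounds the jump rate, and $N$ is a Poisson measure of intensity $\Lambda\,dt\,du$. The Borel map $g$ is chosen so that $g_t(x,\cdot)$ sends $\Lambda\,du$ to $\kappa_t(x,\cdot)$ away from the origin. A solution is \emph{strong} if it is almost surely a measurable function of $(X_0,B,N)$.

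\begin{theorem}[Generic well-posedness of the pushforward KFE]\label{thm:main}
Let Assumptions~\ref{ass:dyn} and~\ref{ass:dim} hold. For every $\theta$, the path $(p_t)$ solves the KFE of the marginal generator. For Lebesgue-almost every $\theta$, the following also hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose $s\ge d+2\ell$. For every version, $(p_t)$ is the only dominated solution of the KFE starting from $p_0$. For each $T<1$, equation \eqref{eq:sde} has a solution with marginals $p_t$. This solution is unique in law and strong.
\item Suppose $s>\max(2d,d+2\ell)$. For a.e.\ $t$, the measure $p_t$ has a continuous density, and there are versions with $b_t,a_t$ continuous on $\{p_t>0\}$ for a.e.\ $t$. For every such version, $(p_t)$ is the only solution of the KFE starting from $p_0$. Every solution of \eqref{eq:sde} with initial law $p_0$ has marginals $p_t$.
\end{enumerate}
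\end{theorem}
The proof is in Appendix~\ref{app:main}.

\begin{remark}
The first assertion is the usual tower property argument, and the new content is (i) and (ii). Part (ii) is KFE sufficiency in the sense of \cite{BNM}. A version has to be specified there, because an arbitrary path can charge sets on which the conditional expectation is undetermined. We do not require $Y$ to be Feller or $f\circ\Phi_\theta$ to vanish at infinity, so non-compact latent fibres are allowed.
\end{remark}

\begin{corollary}[Linear projections]
Let Assumption~\ref{ass:dyn} hold with $\beta,\alpha$ bounded, and put $n=d+m$. Suppose that $\Xi(Y_t)$ has a density $\rho_t$ on $\R^n$ with $\int_0^T\|\rho_t\|_2\,dt<\infty$ for all $T<1$. If $n\ge d+2\ell$, then for almost every linear map $\R^n\to\R^d$ the projected KFE has a unique dominated solution. If $n>\max(2d,d+2\ell)$, then KFE sufficiency holds for almost every such map.
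\end{corollary}
\begin{proof}
By Young's inequality, $\PR(|\Xi(Y_t)-\Xi(Y_t')|\le r)\le Cr^n\|\rho_t\|_2^2$, so we may take $s=n$. Almost every linear map is the product of an invertible matrix and a matrix $\Theta$ with $\theta$ outside the exceptional set. Invertible linear changes of variables preserve uniqueness.
\end{proof}

\subsection{Approximate generators}
Part (ii) has a quantitative form. Write $d_{\mathrm{BL}}$ for the distance between measures defined by $1$-Lipschitz test functions bounded by $1$.

\begin{corollary}[Stability]\label{cor:stab}
In the setting of Theorem~\ref{thm:main}(ii), suppose that $\kappa=0$. Fix $T<1$ and let $X$ solve \eqref{eq:sde} from $p_0$. Let $\hat q$ solve the KFE of an admissible triple $(\hat b,\hat a,0)$, with $\hat q_0=p_0$ and
\[
\int_0^T\big\langle\hat q_t,\ |\hat b_t-b_t|^2+|\sqrt{\hat a_t}-\sigma_t|^2\big\rangle\,dt\le\varepsilon^2,\qquad 0<\varepsilon\le\tfrac12 .
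\]
For every $R>0$ there is $C_R$, independent of $\hat b,\hat a,\hat q,\varepsilon$, such that
\[
\sup_{t\le T}d_{\mathrm{BL}}(\hat q_t,p_t)\le\frac{C_R}{\log(1/\varepsilon)}+2\,\PR\Big(\sup_{t\le T}|X_t|\ge R\Big).
\]
\end{corollary}
The proof is in Appendix~\ref{app:stab}. The error here is measured along the sampler's own marginals, so it differs from the training loss.

\subsection{Examples}
\subsubsection{Flow matching with an arbitrary coupling}
Let $X_1\in\R^d$ be bounded data and let $Z\in\R^m$ be standard Gaussian. Their joint law is arbitrary; for instance, $X_1$ may be a discontinuous function of $Z$. Consider the interpolant
\[
I_t=tX_1+(1-t)\theta Z .
\]
Take $Y_t=(t,Z,X_1)$, $\Phi=tX_1$ and $\Psi=(1-t)Z$. The projected drift is $(X_1-I_t)/(1-t)$, so Assumption~\ref{ass:dyn} holds with $\ell=1$. We have $w_t\le C(1+|Z|)$, and the Gaussian density multiplied by $1+|z|$ lies in $L^1\cap L^2$. Young's inequality gives Assumption~\ref{ass:dim} with $s=m$.

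Thus $d+2$ noise coordinates suffice, whatever the coupling: for almost every $\theta$, a unique deterministic flow of the marginal velocity realises the laws of $I_t$ on $[0,1)$. If $m>\max(2d,d+2)$, the continuity equation has no other probability solution with the same initial law.

\subsubsection{Failure below the thresholds}
The counterexample of \cite{BNM} has a one-dimensional latent space. The next result shows that failure persists up to the thresholds, for an open set of linear observation maps.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d\ge2$, $\ell\in\{1,2\}$ and $s<d+2\ell$. There are a Feller process $Y$ and coordinate projections $\Phi,\Psi$ satisfying Assumptions~\ref{ass:dyn} and~\ref{ass:dim}, with $\gamma=0$, with $\beta,\alpha$ bounded and continuous, and with $\alpha=0$ if $\ell=1$, such that the following hold for every $\theta$ of operator norm at most $1$ and every version.
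\begin{enumerate}[label=\textup{(\roman*)}]
\item No solution of \eqref{eq:sde} on $[0,\frac12]$ with marginals $p_t$ is strong.
\item If $\ell=1$, the KFE has a solution with $q_0=p_0$, $q_t\le2p_t$ for all $t$, and $q_1\ne p_1$.
\end{enumerate}
For $\ell=1$ and $s=d+1$, one can take $m=1$ and arrange that $\Xi(Y_t)$ has a uniformly bounded density on $\R^{d+1}$.
\end{theorem}
The proof is in Appendix~\ref{app:sharp}.

\begin{remark}
``Almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm:main}. Append independent, static, uniformly distributed coordinates to $\Psi$ in Theorem~\ref{thm:sharp}. This makes $s$ as large as we wish, and does not affect the matrices $\theta$ that ignore the new coordinates.
\end{remark}

\section{Perturbing a Given Pushforward}
In applications $\Phi$ is often prescribed and nonlinear, and the law of $\Phi(Y_1)$ must be kept. One can then let the perturbation vanish at the final time.

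\begin{corollary}
Let Assumptions~\ref{ass:dyn} and~\ref{ass:dim} hold, with $\Psi$, $\beta$, $\alpha$ and $\int|h|\,\gamma(\cdot,dh)$ bounded. Then Theorem~\ref{thm:main} also holds for
\[
\Phi(Y_t)+(1-t)\,\theta\,\Psi(Y_t).
\]
In particular, if $s>\max(2d,d+2\ell)$, then KFE sufficiency can be achieved by an arbitrarily small uniform perturbation of $\Phi$ that leaves the data distribution unchanged.
\end{corollary}
\begin{proof}
Use the latent process $(t,Y_t)$ and the features $(1-t)\Psi$. By It\^o's formula the new coefficients are bounded, and additive noise stays additive. Distances between features shrink by a factor of at most $1-t$, so Assumption~\ref{ass:dim} is preserved.
\end{proof}

\section{Discussion}
For Euclidean outputs, the uniqueness hypothesis of latent process generator matching holds generically once enough dimensions are hidden. Three questions remain. We do not know whether $2d$ is optimal in Theorem~\ref{thm:main}(ii). For general noise, $d+4$ is optimal for strong solvability, but uniqueness for the KFE alone might hold at a lower dimension. Finally, $\cY$ is an arbitrary Polish space, but we have not treated manifold-valued outputs or infinite jump activity.

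\begin{thebibliography}{99}\small
\bibitem{Aiz} M. Aizenman. On vector fields as generators of flows: a counterexample to Nelson's conjecture. \emph{Ann. of Math.} 107, 1978.
\bibitem{Amb} L. Ambrosio. Transport equation and Cauchy problem for BV vector fields. \emph{Invent. Math.} 158, 2004.
\bibitem{BLP} M. Barczy, Z. Li, G. Pap. Yamada--Watanabe results for stochastic differential equations with jumps. \emph{Int. J. Stoch. Anal.}, 2015.
\bibitem{BC} A. Bentata, R. Cont. Mimicking the marginal distributions of a semimartingale. arXiv:0910.3992.
\bibitem{BNM} L. Billera, H. N. Nordlinder, B. Murrell. Latent process generator matching. arXiv:2605.20547.
\bibitem{BS} G. Brunick, S. Shreve. Mimicking an It\^o process by a solution of a stochastic differential equation. \emph{Ann. Appl. Probab.} 23, 2013.
\bibitem{CC} L. Caravenna, G. Crippa. A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation. \emph{Comm. PDE} 46, 2021.
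\bibitem{CH} A. Chambolle, J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042.
\bibitem{CJ} N. Champagnat, P.-E. Jabin. Strong solutions to stochastic differential equations with rough coefficients. \emph{Ann. Probab.} 46, 2018.
\bibitem{Cont} R. Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685.
\bibitem{CDL} G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna--Lions flow. \emph{J. Reine Angew. Math.} 616, 2008.
\bibitem{Dep} N. Depauw. Non unicit\'e des solutions born\'ees pour un champ de vecteurs BV en dehors d'un hyperplan. \emph{C. R. Math.} 337, 2003.
\bibitem{DPF} G. De Philippis, L. Franchi. Osgood meets Ambrosio--DiPerna--Lions. arXiv:2607.28118.
\bibitem{DL} R. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.} 98, 1989.
\bibitem{DEIJ} T. Drivas, T. Elgindi, G. Iyer, I.-J. Jeong. Anomalous dissipation in passive scalar transport. \emph{Arch. Ration. Mech. Anal.} 243, 2022.
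\bibitem{Fig} A. Figalli. Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. \emph{J. Funct. Anal.} 254, 2008.
\bibitem{Gy} I. Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields} 71, 1986.
\bibitem{HCD} J. Hertrich, A. Chambolle, J. Delon. On the relation between rectified flows and optimal transport. arXiv:2505.19712.
\bibitem{GM} P. Holderrieth et al. Generator Matching: generative modeling with arbitrary Markov processes. arXiv:2410.20587.
\bibitem{HK} B. Hunt, V. Kaloshin. How projections affect the dimension spectrum of fractal measures. \emph{Nonlinearity} 10, 1997.
\bibitem{JS} J. Jacod, A. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem{Kau} R. Kaufman. On Hausdorff dimension of projections. \emph{Mathematika} 15, 1968.
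\bibitem{Kur} T. Kurtz. Weak and strong solutions of general stochastic models. \emph{Electron. Commun. Probab.} 19, 2014.
\bibitem{LL} M. Larsson, S. Long. Markovian projections for It\^o semimartingales with jumps. arXiv:2403.15980.
\bibitem{LiLuo} H. Li, D. Luo. A unified treatment of ODEs under Osgood and Sobolev type conditions. arXiv:1107.2496.
\bibitem{LM} H. Li, L. Mu. Well-posedness and quantitative stability for degenerate Fokker--Planck equations with rough coefficients. arXiv:2611.01894.
\bibitem{LV} P.-L. Lions, C. Villani. R\'egularit\'e optimale de racines carr\'ees. \emph{C. R. Acad. Sci. Paris} 321, 1995.
\bibitem{Luo} D. Luo. The It\^o SDEs and Fokker--Planck equations with Osgood and Sobolev coefficients. arXiv:1605.02820.
\bibitem{Mar} J. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. \emph{Proc. London Math. Soc.} 4, 1954.
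\bibitem{PS} Y. Peres, W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Math. J.} 102, 2000.
\bibitem{RXZ} M. R\"ockner, L. Xie, X. Zhang. Superposition principle for non-local Fokker--Planck--Kolmogorov operators. \emph{Probab. Theory Related Fields} 178, 2020.
\bibitem{RZ} M. R\"ockner, X. Zhang. Weak uniqueness of Fokker--Planck equations with degenerate and bounded coefficients. \emph{C. R. Math.} 348, 2010.
\bibitem{RYT} K. Rojas, F. X.-F. Ye, M. Tao. Variable Length Diffuse Everything: arbitrary length generative modeling on arbitrary state spaces. arXiv:2611.23684.
\bibitem{SV} D. Stroock, S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\bibitem{Tri} H. Triebel. \emph{Theory of Function Spaces}. Birkh\"auser, 1983.
\bibitem{Tsi} B. Tsirelson. An example of a stochastic differential equation having no strong solution. \emph{Theory Probab. Appl.} 20, 1975.
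\end{thebibliography}

\appendix
\section{Proof of Generic Well-Posedness}\label{app:main}

We first show that, for almost every $\theta$, the density and fluxes have roughly $\ell$ derivatives in $L^2$. Difference quotients of the coefficients are then bounded by expressions $G/p_t$, with $G$ locally integrable for Lebesgue measure. The denominator cancels on integration against $p_t$, so no lower bound on the density is needed. Throughout, $B_R$ is the ball of radius $R$ about the origin, and constants may change from line to line.

\subsection{Standard results}\label{app:tools}

\paragraph{Superposition.} If $q$ solves the KFE of an admissible triple, then \eqref{eq:sde} has a weak solution on $[0,T]$ with marginals $q_t$. Indeed, admissibility implies the growth and integrability conditions of \cite[Theorem~1.5]{RXZ}, which gives a solution of the martingale problem with these marginals. It is a weak solution by \cite[Theorems~II.2.42 and~III.2.26]{JS}.

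\paragraph{Yamada--Watanabe coupling.} Take weak solutions of two equations of the form \eqref{eq:sde}, with the same $\Lambda$ and the same initial law. They can be realised as solutions on one filtered space, with common $(X_0,B,N)$ and conditionally independent given this triple \cite{Kur,BLP}.

\paragraph{Square roots.} Positive semidefinite matrices satisfy $|\sqrt S-\sqrt{S'}|^2\le C|S-S'|$. If $Q$ is a positive semidefinite $C^2$ matrix function on $\R^d$ with $|\nabla^2Q|\le c$, then $\sqrt Q$ is Lipschitz with constant $C\sqrt c$ \cite[Theorem~5.2.3]{SV}.

\paragraph{Frequency decomposition.} Let $(\Delta_k)_{k\ge0}$ be a Littlewood--Paley decomposition of the identity. For $k\ge1$ the multiplier of $\Delta_k$ is $\psi(2^{-k}\xi)$, with $\psi$ real, radial, smooth and supported in an annulus. The Hardy--Littlewood maximal operator $\mathcal M$ is bounded on $L^2$. If $\hat u$ is supported in $B_{2^{k+1}}$ and $2\le q\le\infty$, Bernstein's inequality gives
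\[
\|\nabla^nu\|_q\le C2^{k(n+d/2-d/q)}\|u\|_2 .
\]
For such $u$ and $i>d/q$, Peetre's maximal function $u^*(x)=\sup_h|u(x+h)|(1+2^k|h|)^{-i}$ satisfies $\|u^*\|_q\le C\|u\|_q$. See \cite[\S\S1.3--1.4]{Tri}.

\subsection{The forward equation}
Letting $r\to\infty$ in Assumption~\ref{ass:dim} shows that $\E\,w_t(Y_t)\le K_t$, so the expectations below exist. Disintegrate $p_t^\cY(dy)\,dt$ along $(t,y)\mapsto(t,\Phi_\theta(y))$. This gives jointly Borel conditional expectations, which inherit the bounds of Assumption~\ref{ass:dyn} almost everywhere. Changing them on a null set gives a version.

For $f\in C_c^2(\R^d)$ we have $f\circ\Theta\in C_b^2(\R^{d+m})$. Take expectations of the corresponding martingale and condition on $\Phi_\theta(Y_r)$ inside the time integral. This gives the KFE for $p$, and hence weak continuity on $[0,1)$. Continuity at $1$ is part of Assumption~\ref{ass:dyn}.

\subsection{Regularity of almost every projection}
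\begin{lemma}\label{lem:freq}
Let $v\colon\cY\to\R$ be Borel with $|v|\le w_t$, and put $\mu^\theta=(\Phi_\theta)_\#(v\,p_t^\cY)$. If $\theta$ has independent standard Gaussian entries, then
\[
\E_\theta\|\Delta_k\mu^\theta\|_2^2\le CK_t^2\,2^{-k(s-d)},\qquad k\ge0 .
\]
\end{lemma}
\begin{proof}
The total variation of $\mu^\theta$ is at most $K_t$, which settles $k=0$. For $k\ge1$, Plancherel's theorem and the identity $\E_\theta e^{-\mathrm i\xi\cdot\theta z}=e^{-|\xi|^2|z|^2/2}$ give
\[
\E_\theta\|\Delta_k\mu^\theta\|_2^2=2^{kd}\,\E\big[v(Y_t)v(Y_t')\,H\big(2^k(\Xi(Y_t)-\Xi(Y_t'))\big)\big],
\]
where
\[
H(x,z)=(2\pi)^{-d}\int\psi(\xi)^2e^{-\mathrm i\xi\cdot x-|\xi|^2|z|^2/2}\,d\xi .
\]
The support of $\psi$ avoids the origin, so integration by parts shows that $H$ decays faster than any power of $|(x,z)|$. Hence $|H(u)|\le C\sum_{n\ge0}2^{-n(s+1)}\one\{|u|\le2^n\}$. By Assumption~\ref{ass:dim}, the $n$th term contributes at most $C2^{kd}2^{-n(s+1)}K_t^22^{(n-k)s}$. Summing over $n$ proves the lemma.
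\end{proof}

Define the measures $j_t=b_tp_t$ and $A_t=a_tp_t$, and put $F_t=(p_t,j_t,A_t)$. For a.e.\ $t$, each entry of $F_t$ is a linear combination of measures as in Lemma~\ref{lem:freq}, with $v$ equal to $1$ or to an entry of $\beta_t$ or $\alpha_t$. The coefficients of the combination depend only on $\theta$. For integers $M\ge3$, set
\[
c_{k,M}=\begin{cases}(k+1)^{-1},&k\le M,\\ (k+1)^{-2},&k>M,\end{cases}
\qquad
\mathcal E_M(t)=\Big(\sum_kc_{k,M}\,4^{k\ell}\|\Delta_kF_t\|_2^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:ae}
For almost every $\theta$, the following hold for all $T<1$. If $s\ge d+2\ell$, then
\begin{equation}\label{eq:C1}
\liminf_{M\to\infty}\frac1{\log M}\int_0^T\mathcal E_M(t)\,dt=0 .
\end{equation}
If $s>\max(2d,d+2\ell)$, then for some $\nu>\max(\ell,d/2)$,
\begin{equation}\label{eq:C2}
\int_0^T\sum_k2^{k\nu}\|\Delta_kF_t\|_2\,dt<\infty .
\end{equation}
\end{lemma}
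\begin{proof}
We may replace $F_t$ by the vector of the finitely many measures $\mu^\theta$ just described. Since $\sum_kc_{k,M}\le C\log M$, Jensen's inequality and Lemma~\ref{lem:freq} give
\[
\E_\theta\int_0^T\mathcal E_M(t)\,dt\le C(\log M)^{1/2}\int_0^TK_t\,dt .
\]
Fatou's lemma yields \eqref{eq:C1}. For \eqref{eq:C2}, choose $\max(\ell,d/2)<\nu<(s-d)/2$. The left side then has finite expectation. Finally, let $T$ run through a sequence increasing to $1$, and note that Gaussian and Lebesgue measure have the same null sets.
\end{proof}

From now on we fix such a $\theta$, a version and $T<1$. The rest of the proof uses only \eqref{eq:C1} and \eqref{eq:C2}, so these also serve as criteria for an individual observation map.

\subsection{Difference estimates for the coefficients}
\begin{lemma}[Two-sided estimate]\label{lem:two}
Assume \eqref{eq:C1}. Then $F_t$ has an $L^2$ density for a.e.\ $t\le T$. There are Borel functions $G_t^M(x)\ge0$ with $\|G_t^M\|_2\le C\mathcal E_M(t)$ and the following property. For a.e.\ $t$, and all $x,x'\in B_R\cap\{p_t>0\}$ outside a Lebesgue-null set,
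\begin{equation}\label{eq:two}
\frac{|b_t(x)-b_t(x')|}{r}+\frac{|\sigma_t(x)-\sigma_t(x')|^2}{r^2}
\le C_R\log\frac1r\,\Big(\frac{G_t^M(x)}{p_t(x)}+\frac{G_t^M(x')}{p_t(x')}\Big)
\end{equation}
whenever $\max(|x-x'|,2^{-M})\le r\le\frac12$. The constants do not depend on $M$.
\end{lemma}
\begin{proof}
We omit $t$ and write $F_k=\Delta_kF$. For a.e.\ $t$ some $\mathcal E_M(t)$ is finite, so $\sum_k\|F_k\|_2<\infty$. Thus $F=\sum_kF_k$ in $L^2$ and absolutely almost everywhere. Put
\[
G_k=\sum_{n=0}^\ell2^{k(\ell-n)}\mathcal M(|\nabla^nF_k|),\qquad G=G^M=\Big(\sum_kc_{k,M}G_k^2\Big)^{1/2}.
\]
The bound on $\|G\|_2$ follows from the maximal and Bernstein inequalities. We work at points where $G$ is finite, the series converges to $F$, and $F=(p,bp,ap)$.

Let $n_r=\lfloor\log_2(1/r)\rfloor$, so that $1\le n_r\le M$. By Cauchy--Schwarz, $\sum_{k\le n_r}G_k\le(n_r+1)G$. Also $G_k\le(k+1)G$ for every $k$. Hence, for $i=1,2$,
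\begin{equation}\label{eq:sum}
r^i\sum_{k\le n_r}G_k+\sum_{k>n_r}2^{-ki}G_k\le Cr^i\log(1/r)\,G .
\end{equation}

\emph{First order.} Write $\avg$ for a Lebesgue average. The quantity $\avg_{|h|\le r}|F_k(x+h)-F_k(x)|$ is bounded both by $r\mathcal M(|\nabla F_k|)(x)$ and by $2\mathcal M(|F_k|)(x)$. By \eqref{eq:sum},
\begin{equation}\label{eq:osc1}
\avg_{|h|\le r}|F(x+h)-F(x)|\le Cr\log(1/r)\,G(x).
\end{equation}

\emph{Second order.} Suppose that $\ell=2$, and let $S$ be either $p$ or $A$. Put
\[
e=r^2\log(1/r)\,G(x),\qquad P(h)=S(x)+\sum_{k\le n_r}h\cdot\nabla\Delta_kS(x).
\]
Use Taylor's formula for $k\le n_r$ and the triangle inequality for $k>n_r$. For every $r'\ge r$, \eqref{eq:sum} then gives
\begin{equation}\label{eq:taylor}
\avg_{|h|\le r'}|S(x+h)-P(h)|\le C(r'/r)^2e .
\end{equation}
Given $h\in\R^d$, take $r'=2\max(|h|,r)$. Since $P$ is affine, $P(h)$ is its average over the ball of radius $r'/2$ about $h$. This ball lies in $B_{r'}$, and $S\ge0$ almost everywhere. So \eqref{eq:taylor} implies that, for a suitable constant $C_1$,
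\[
Q(h):=P(h)+C_1e\,(1+|h|^2/r^2)\,I\ge0\qquad\text{for all }h\in\R^d .
\]
As $|\nabla^2Q|\le Ce/r^2$, the square root estimates give, for $|h|\le r$,
\[
|\sqrt{S(x+h)}-\sqrt{S(x)}|^2\le C\big(|S(x+h)-Q(h)|+e+|Q(0)-S(x)|\big).
\]
Applying \eqref{eq:taylor} with $r'=r$, we obtain
\begin{equation}\label{eq:osc2}
\avg_{|h|\le r}|\sqrt{S(x+h)}-\sqrt{S(x)}|^2\le Cr^2\log(1/r)\,G(x).
\end{equation}

\emph{Quotients.} The balls of radius $r$ about $x$ and $x'$ both contain the ball of radius $r/2$ about their midpoint. Averaging over this ball in \eqref{eq:osc1} and \eqref{eq:osc2} shows that $r^{-1}|F(x)-F(x')|$ is at most $C\log(1/r)(G(x)+G(x'))$. If $\ell=2$, the same bound holds for $r^{-2}|\sqrt{S(x)}-\sqrt{S(x')}|^2$. Now use the identities
\begin{equation}\label{eq:quot}
\begin{aligned}
p(x)\,(b(x)-b(x'))&=j(x)-j(x')-b(x')\,(p(x)-p(x')),\\
\sqrt{p(x)}\,(\sigma(x)-\sigma(x'))&=\sqrt{A(x)}-\sqrt{A(x')}-\sigma(x')\,\big(\sqrt{p(x)}-\sqrt{p(x')}\big).
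\end{aligned}
\end{equation}
The coefficients are bounded on $B_R$, and by symmetry we may assume $p(x)\ge p(x')$. This proves \eqref{eq:two}. When $\ell=1$, the term involving $\sigma$ is zero.
\end{proof}

\begin{lemma}[One-sided estimate]\label{lem:one}
Assume \eqref{eq:C2}. Then $F_t$ has a continuous density for a.e.\ $t$, and versions as in Theorem~\ref{thm:main}(ii) exist. There is $G\ge0$ with $\int_0^T\!\int_{B_R}G_t\,dx\,dt<\infty$ for all $R$, such that every such version satisfies
\begin{equation}\label{eq:one}
\frac{|b_t(x)-b_t(x')|}{r}+\frac{|\sigma_t(x)-\sigma_t(x')|^2}{r^2}\le C_R\frac{G_t(x)}{p_t(x)}
\end{equation}
for a.e.\ $t$, all $x\in B_R\cap\{p_t>0\}$, all $x'\in B_R$ and all positive $r\ge|x-x'|$.
\end{lemma}
\begin{proof}
Since $\nu>d/2$, Bernstein's inequality shows that $\sum_kF_k$ converges uniformly for a.e.\ $t$. Its sum is continuous in $x$ and jointly Borel. The bounds $|j|\le C(1+|x|)p$ and $|A|\le C(1+|x|)^2p$ then hold everywhere. Taking $b=j/p$ and $a=A/p$ on $\{p>0\}$ gives a version of the required kind. Every such version satisfies $j=bp$ and $A=ap$ at every point, including the zeros of $p$.

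Fix $i\in\{1,\dots,\ell\}$. Since $\nu>\max(i,d/2)$, there is $q>\max(2,d/i)$ with $i+d/2-d/q<\nu$. Using Peetre's maximal function with exponent $i$, define
\[
G^{(i)}=\sum_k\sum_{n=0}^i2^{k(i-n)}(\nabla^nF_k)^*,\qquad\text{so that}\qquad\|G^{(i)}\|_q\le C\sum_k2^{k\nu}\|F_k\|_2 .
\]
Consider the difference between $F_k(x+h)$ and its Taylor polynomial of degree $i-1$ at $x$. It is at most $C|h|^i$ times the $k$th summand of $G^{(i)}(x)$. For $|h|\le2^{-k}$ this is Taylor's theorem. For $|h|>2^{-k}$ it follows by bounding each term separately.

Let $G=\sum_{i\le\ell}G^{(i)}$, and take $x$ with $G(x)<\infty$. Summing over $k$ with $i=1$ gives
\[
|F(x+h)-F(x)|\le CG(x)|h|\qquad\text{for all }h .
\]
If $\ell=2$ and $S\in\{p,A\}$, summing with $i=2$ gives an affine $P$ with $P(0)=S(x)$ and $|S(x+h)-P(h)|\le C_1G(x)|h|^2$. Then $Q(h)=P(h)+C_1G(x)|h|^2I$ is positive semidefinite and $Q(0)=S(x)$. The square root estimates yield
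\[
|\sqrt{S(x+h)}-\sqrt{S(x)}|^2\le CG(x)|h|^2 .
\]
Inserting these bounds in \eqref{eq:quot} proves \eqref{eq:one}.
\end{proof}

\subsection{Pathwise uniqueness}
\begin{lemma}\label{lem:path}
Let $X,X'$ solve \eqref{eq:sde} with the same $(X_0,B,N)$, and let $X_t$ have law $p_t$. Then $X=X'$ almost surely in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item \eqref{eq:C1} holds and the law of $X'_t$ is at most $Cp_t$ for all $t\le T$;
\item \eqref{eq:C2} holds and the version is as in Lemma~\ref{lem:one}.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T_0=0$, and let $T_1,T_2,\dots$ be the successive jump times of $N$, equal to $\infty$ after the last one. Suppose inductively that $X=X'$ on $[0,T_i\wedge T]$. The continuous process
\[
D_t=\int_0^t\one_{(T_i,T_{i+1}]}(u)\,\big[(b_u(X_u)-b_u(X'_u))\,du+(\sigma_u(X_u)-\sigma_u(X'_u))\,dB_u\big]
\]
equals $X_t-X'_t$ for $T_i\le t<T_{i+1}$. Fix $R>0$ and $0<\varepsilon\le\frac18$, and let
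\[
\tau=T\wedge\inf\{t:\ |D_t|\ge\varepsilon\ \text{ or }\ |X_t|\vee|X'_t|\ge R\}.
\]
For $M\ge3$ and $|z|\le\varepsilon$, put
\[
\rho(z)=(|z|^2+4^{-M})^{1/2},\qquad V(z)=\log\log2^M-\log\log\frac1{\rho(z)} .
\]
Then $2^{-M}\le\rho\le\frac14$, $V\ge0$, $V(0)=0$, and
\[
|\nabla V|\le\frac1{\rho\log(1/\rho)},\qquad|\nabla^2V|\le\frac C{\rho^2\log(1/\rho)} .
\]

In case (a), apply It\^o's formula and \eqref{eq:two} with $r=\rho(D_t)$. The stochastic integral has a bounded integrand before $\tau$. For a.e.\ $t$, neither marginal charges the exceptional set or $\{p_t=0\}$. Both marginals are at most $Cp_t$, so
\[
\E V(D_\tau)\le C_R\int_0^T\!\!\int_{B_R}G_t^M\,dx\,dt\le C_R\int_0^T\mathcal E_M(t)\,dt .
\]
On $\{|D_\tau|=\varepsilon\}$ we have $V(D_\tau)\ge\log M-C_\varepsilon$, and $\tau$ does not depend on $M$. Thus \eqref{eq:C1} gives $\PR(|D_\tau|=\varepsilon)=0$.

In case (b), use \eqref{eq:one} instead. Its right side involves only $X_t$, so $\E V(D_\tau)$ is bounded uniformly in $M$. The same conclusion follows.

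Letting $R\to\infty$ and then $\varepsilon\to0$ shows that $D\equiv0$. If $T_{i+1}\le T$, the two processes have the same left limit at $T_{i+1}$ and therefore make the same jump. This completes the induction. Since $N$ has finitely many atoms, $X=X'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We have already shown that $p$ solves the KFE. Take $\theta$ as in Lemma~\ref{lem:ae} and fix $T<1$. By superposition, \eqref{eq:sde} has a solution $X$ with marginals $p_t$.

Let $q$ solve the KFE from $p_0$, and suppose in part (i) that it is dominated. Superposition gives a solution $X'$ with marginals $q_t$. Under the Yamada--Watanabe coupling, Lemma~\ref{lem:path} gives $X=X'$. Hence $q_t=p_t$ for $t\le T$. Since $T$ is arbitrary and both paths are continuous, $q=p$ on $[0,1]$.

The same coupling shows that any two solutions with marginals $p_t$ have the same law. In part (ii), it applies to every solution with initial law $p_0$. Finally, couple a solution with marginals $p_t$ to a copy of itself. The two copies are equal and conditionally independent given $(X_0,B,N)$. Their conditional law is therefore a point mass, so the solution is strong. The continuity statements in (ii) are contained in Lemma~\ref{lem:one}.
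\end{proof}

\subsection{Proof of Corollary~\ref{cor:stab}}\label{app:stab}
\begin{proof}
Realise $\hat q$ by a solution $\hat X$ with the same $X_0$ and $B$ as $X$. Put $D=X-\hat X$ and
\[
\tau=T\wedge\inf\{t:|D_t|\ge\sqrt\varepsilon\text{ or }|X_t|\ge R\}.
\]
Before $\tau$, both processes lie in $B_{R+1}$. Let $V(z)=\log(1+|z|^2/\varepsilon^2)$ and $\rho(z)=(|z|^2+\varepsilon^2)^{1/2}$, so that $|\nabla V|\le2/\rho$ and $|\nabla^2V|\le C/\rho^2$. It\^o's formula and \eqref{eq:one} give
\[
\E V(D_\tau)\le C_R\int_0^T\!\!\int_{B_R}G_t\,dx\,dt
+C\int_0^T\Big\langle\hat q_t,\ \frac{|\hat b_t-b_t|}{\varepsilon}+\frac{|\sqrt{\hat a_t}-\sigma_t|^2}{\varepsilon^2}\Big\rangle dt\le C_R .
\]
Hence $\PR(|D_\tau|=\sqrt\varepsilon)\le C_R/\log(1/\varepsilon)$. Outside this event and $\{\sup_t|X_t|\ge R\}$, we have $\sup_t|D_t|\le\sqrt\varepsilon\le C/\log(1/\varepsilon)$. The bound follows.
\end{proof}

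\section{Proof of Sharpness}\label{app:sharp}

We build a latent process whose projection performs alternating shears, at finer and finer scales as $t\downarrow0$. The phase at which a trajectory meets a given shear is then not determined by its starting point and its noise.

\subsection{The latent process}
Assumption~\ref{ass:dim} becomes stronger as $s$ grows, so we may assume $d<s<d+2\ell$. Choose
\[
\frac{s-d}{2\ell}<\eta<1,\qquad 2-\eta<\nu<\frac1\eta,\qquad\lambda_k=\lceil\exp(\nu^k)\rceil .
\]
Such a $\nu$ exists because $\eta(2-\eta)<1$. Fix $k_0\ge2$ with $\sum_{k\ge k_0}\lambda_k^{-\eta}\le\frac12$. Put $t_k=2^{-k}$. Choose smooth $\varphi_k\ge0$, supported in $(t_k,t_{k-1})$, with $\int\varphi_k=4^{-k}$ and $\varphi_k\le C2^{-k}$. Let $i_k=1$ for odd $k$ and $i_k=2$ for even $k$.

Let $J$, $\zeta$ and $V_0$ be independent. The label $J$ equals $k\ge k_0$ with probability $\pi_k=\lambda_k^{-\ell\eta}$, and equals $\infty$ with the remaining probability $\pi_\infty$. The vector $\zeta$ is uniform on the unit ball of $\R^4$, and $V_0$ is uniform on $[-20,20]^d$. With the convention $\lambda_\infty=1$, set
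\[
Z=\zeta/\lambda_J,\qquad Y_t=(V_t,Z,J),\qquad\Phi(Y_t)=V_t,\qquad\Psi(Y_t)=Z .
\]
If $J=\infty$, then $V$ is constant. If $J=k$, write $i=i_k$ and $i'=i_{k+1}$, and let $V$ have generator
\[
\varphi_k(t)\cos(\lambda_kv_i)\,\partial_{i'}\quad(\ell=1),\qquad
\tfrac12\varphi_k(t)\,(2+\cos(\lambda_kv_i))\,\partial_{i'}\big(\chi(v_{i'})^2\partial_{i'}\,\cdot\,\big)\quad(\ell=2).
\]
Here $\chi\in C_c^\infty(-20,20)$ equals $1$ on $[-19,19]$. For each label the coefficients are smooth in $v$, and they tend to zero uniformly as $k\to\infty$. Thus $Y$ is Feller on $\R^d\times\overline B_1\times\{k_0,k_0+1,\dots,\infty\}$, with bounded continuous coefficients, and Assumption~\ref{ass:dyn} holds.

Given $(J,Z)$, the density of $V_t$ is at most $40^{-d}$, with equality on $[-19,19]^d$. For $\ell=1$ this is because the motion is a volume-preserving shear of size less than $1$. For $\ell=2$ the uniform law is invariant.

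We check Assumption~\ref{ass:dim}. Given $J=j$ and $J'=k$, the probability that $|Z-Z'|\le r$ is at most
\[
\min(1,\lambda_jr,\lambda_kr)^4\le(\lambda_j\lambda_kr^2)^{(s-d)/2},
\]
since $s-d\le4$. Therefore
\[
\PR(|\Xi(Y_t)-\Xi(Y_t')|\le r)\le Cr^s\Big(\sum_k\pi_k\lambda_k^{(s-d)/2}\Big)^2 .
\]
The sum is finite because $\ell\eta>(s-d)/2$.

\subsection{The marginal generator}
Let $\theta$ have operator norm at most $1$, and put $\mathcal D=[-10,10]^d$. On $\mathcal D$ the density of $V_t+\theta Z$ equals $40^{-d}$. Conditioning on $V_t+\theta Z=x\in\mathcal D$ leaves the law of $(J,Z)$ unchanged. Put $c_k=\E\cos((\theta\zeta)_{i_k})\in[\frac12,1]$. By the symmetry of $\zeta$, for a.e.\ $(t,x)\in(t_k,t_{k-1})\times\mathcal D$,
\begin{align*}
\ell=1:&\quad b_t(x)=\lambda_k^{-\eta}\varphi_k(t)\,h_k(\lambda_kx_{i_k})\,e_{i_{k+1}},\quad\sigma_t(x)=0,&&h_k=c_k\cos,\\
\ell=2:&\quad\sigma_t(x)=\lambda_k^{-\eta}\sqrt{\varphi_k(t)}\,h_k(\lambda_kx_{i_k})\,e_{i_{k+1}}e_{i_{k+1}}^\top,\quad b_t(x)=0,&&h_k=\sqrt{2+c_k\cos}.
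\end{align*}

The profiles $h_k$ are $2\pi$-periodic, $1$-Lipschitz and bounded by $2$. Let $\omega$ be uniform on $[0,2\pi]$. Then $h_k(\omega)$ has a density on an interval. At distance $\delta$ from the endpoints, this density is $O(\delta^{-1/2})$ and its derivative is $O(\delta^{-3/2})$, uniformly in $k$. Integrating these bounds gives
\begin{equation}\label{eq:tv}
\big\|\operatorname{Law}(h_k(\omega)+\varepsilon)-\operatorname{Law}(h_k(\omega))\big\|_{\mathrm{TV}}\le C|\varepsilon|^{1/2}.
\end{equation}

Let $X$ be any solution of \eqref{eq:sde} on $[0,\frac12]$ with marginals $p_t$. One exists by superposition. Define
\[
\xi_k(t)=\int_0^t\varphi_k(u)\,du\quad(\ell=1),\qquad\xi_k(t)=\int_0^t\sqrt{\varphi_k(u)}\,dB_u^{i_{k+1}}\quad(\ell=2),
\]
and put $\xi_k=\xi_k(t_{k-1})$. Consider the shears
\[
S_k(x)=x+\lambda_k^{-\eta}\xi_k\,h_k(\lambda_kx_{i_k})\,e_{i_{k+1}} .
\]
For $n\ge k_0$, let $\Gamma_n$ be the event that $|\xi_k|\ge8^{-k}$ and $\sup_t|\xi_k(t)|\le1$ for all $k>n$. It is the sure event when $\ell=1$. When $\ell=2$, $\xi_k$ is a centred Gaussian of variance $4^{-k}$, and Doob's inequality and a union bound give $\PR(\Gamma_n)\to1$.

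Put $\mathcal Q=[-\pi,\pi]^d$ and $E=\Gamma_n\cap\{X_0\in\mathcal Q\}$. As long as $X$ stays in $\mathcal D$, its coordinate $i_k$ is constant during $[t_k,t_{k-1}]$. On $E$, its displacement before time $t_n$ and before leaving $\mathcal D$ is therefore at most $2\sum_{k>n}\lambda_k^{-\eta}\le1$. So it does not leave $\mathcal D$ before $t_n$, and
\begin{equation}\label{eq:rec}
X_{t_{k-1}}=S_k(X_{t_k})\qquad\text{on }E,\text{ for all }k>n .
\end{equation}

\subsection{Oscillation at every scale}
Define $u_n(x)=\cos(\lambda_nx_{i_n})$ and $u_k=u_{k-1}\circ S_k$ for $k>n$. Let
\[
P_ku(x)=\avg_{0\le r\le2\pi/\lambda_k}u(x+re_{i_k}).
\]

\begin{lemma}\label{lem:osc}
If $n$ is large enough, then on $\Gamma_n$ we have $\|P_ku_k\|_\infty\le\frac14$ for all $k\ge n$. Consequently, on $\Gamma_n$,
\[
\limsup_{k\to\infty}\Big|\int u_kf\,dx\Big|\le\tfrac14\|f\|_1\qquad\text{for all }f\in L^1(\R^d).
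\]
\end{lemma}
\begin{proof}
Since $2-\eta<\nu$, there is $\nu'\in(1,\nu)$ with $\nu'/\nu+1-\eta<\nu'$. On $\Gamma_n$ we have $\operatorname{Lip}(S_k)\le2\lambda_k^{1-\eta}$. For large $n$, induction then gives $\operatorname{Lip}(u_k)\le\lambda_k^{\nu'}$ for all $k\ge n$.

Because $i_{k+1}=i_{k-1}$,
\[
P_ku_k(x)=\avg_{0\le r\le2\pi/\lambda_k}u_{k-1}\big(x+re_{i_k}+\lambda_k^{-\eta}\xi_kh_k(\lambda_kx_{i_k}+\lambda_kr)\,e_{i_{k-1}}\big).
\]
Deleting the term $re_{i_k}$ changes this by at most $2\pi\lambda_{k-1}^{\nu'}/\lambda_k$. What remains is $R_ku_{k-1}(x)$, where
\[
R_ku(x)=\avg_{0\le\omega\le2\pi}u\big(x+\lambda_k^{-\eta}\xi_kh_k(\omega)\,e_{i_{k-1}}\big).
\]
The operator $P_{k-1}$ averages translations in the same direction, of length at most $2\pi/\lambda_{k-1}$. By \eqref{eq:tv} and $|u_{k-1}|\le1$,
\[
\|R_ku_{k-1}-R_kP_{k-1}u_{k-1}\|_\infty\le C\big(8^k\lambda_k^\eta/\lambda_{k-1}\big)^{1/2}.
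\]
Since $R_k$ is a contraction in the supremum norm,
\[
\|P_ku_k\|_\infty\le\|P_{k-1}u_{k-1}\|_\infty+2\pi\lambda_{k-1}^{\nu'}/\lambda_k+C\big(8^k\lambda_k^\eta/\lambda_{k-1}\big)^{1/2}.
\]
Both error terms are summable, because $\nu'<\nu$ and $\eta\nu<1$. As $P_nu_n=0$, the first claim follows. The second follows because the adjoints satisfy $P_k^*f\to f$ in $L^1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
\emph{Part (i).} Fix $n$ as in Lemma~\ref{lem:osc}, with $\PR(\Gamma_n)>0$. Let $\mathcal G$ be the $\sigma$-algebra generated by $(B,N)$. It is independent of $X_0$, so $\PR(E)>0$. Put $U=u_n(X_{t_n})$. Let $f$ be a bounded Borel function vanishing outside $\mathcal Q$, and let $H$ be bounded, $\mathcal G$-measurable and zero outside $\Gamma_n$. We claim that, for $j=1,2$,
\begin{equation}\label{eq:limit}
\E[U^jf(X_0)H]=\lim_{k\to\infty}\E\Big[H\int u_k^jf\,dp_0\Big].
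\end{equation}

By \eqref{eq:rec}, the left side equals $\E[u_k(X_{t_k})^jf(X_0)H]$ for every $k\ge n$. Since $X_{t_k}\to X_0$ and the marginal densities are uniformly bounded, approximation of $f$ by continuous functions shows that $f(X_{t_k})\to f(X_0)$ in $L^1$. Let $\mathcal G_k$ be generated by the increments of $(B,N)$ after time $t_k$. Then $H_k=\E[H\mid\mathcal G_k]\to H$ in $L^1$. The random function $u_k$ is $\mathcal G_k$-measurable, $X_{t_k}$ is independent of $\mathcal G_k$, and $p_{t_k}=p_0$ on $\mathcal Q$. Hence
\[
\E[u_k(X_{t_k})^jf(X_{t_k})H_k]=\E\Big[H_k\int u_k^jf\,dp_0\Big],
\]
which proves \eqref{eq:limit}.

For $j=1$, Lemma~\ref{lem:osc} gives $|\E[Uf(X_0)H]|\le\frac14\E|f(X_0)H|$. Take $f$ and $H$ to be indicators, and extend from finite disjoint unions of rectangles by the monotone class theorem. This gives
\[
\big|\E[U\mid X_0,B,N]\big|\le\tfrac14\qquad\text{on }E .
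\]
For $j=2$, take $f=\one_{\mathcal Q}$ and $H=\one_{\Gamma_n}$. The $\lambda_k$ are integers, so each $S_k$ induces a volume-preserving map of the torus $\R^d/2\pi\mathbb Z^d$. Thus $u_k^2$ has mean $\frac12$ on $\mathcal Q$, and $\E[U^2\one_E]=\frac12\PR(E)$.

If $U\one_E$ were a function of $(X_0,B,N)$, the first bound would give $\E[U^2\one_E]\le\frac1{16}\PR(E)$. This is a contradiction, so $X$ is not strong.

\emph{Part (ii).} Let $\ell=1$. On $E=\{X_0\in\mathcal Q\}$ the whole path stays in $\mathcal D$, and $X_{1/2}=S_{k_0}\circ\dots\circ S_n(X_{t_n})$. These shears are deterministic and invertible, so $U\one_E$ is a function of $(X_0,X_{1/2})$. By the proof of (i), $X_{1/2}$ is not a function of $X_0$. Hence there is a Borel $f$ with $|f|\le\frac12$ such that
\[
\delta=f(X_{1/2})-\E[f(X_{1/2})\mid X_0]
\]
is not almost surely zero. Let $q_t$ be the law of $X_{t\wedge1/2}$ under the probability measure $(1+\delta)\PR$. Since $p_t$ is constant after time $\frac12$, we have $q_t\le2p_t$ for all $t$. The paths of $X$ solve $\dot X_t=b_t(X_t)$, and $b$ vanishes $p_t(dx)\,dt$-a.e.\ after time $\frac12$, so $q$ solves the KFE. Finally, $q_0=p_0$ because $\E[\delta\mid X_0]=0$, while
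\[
\langle q_1-p_1,f\rangle=\E\,\delta^2>0 .
\]

\emph{One hidden coordinate.} For the last assertion, take $\eta=\frac12$ and $\pi_k=2^{-k}$. Let $Z$ be uniform on $[-2,2]$ and independent of $(J,V_0)$. Given $J=k$ and $Z=z$, let $V$ have generator
\[
\varphi_k(t)\cos\big(\lambda_k(v_{i_k}+z^2/2)\big)\,\partial_{i_{k+1}} .
\]
This is again a volume-preserving shear, so $(V_t,Z)$ has a uniformly bounded density on $\R^{d+1}$. For $|\theta|\le1$, the marginal drift on $(t_k,t_{k-1})\times\mathcal D$ is
\[
2^{-k}\varphi_k(t)\operatorname{Re}\big(\tilde c_ke^{\mathrm i\lambda_kx_{i_k}}\big)\,e_{i_{k+1}},\qquad
\tilde c_k=\frac14\int_{-2}^2e^{\mathrm i\lambda_k(z^2/2-\theta_{i_k}z)}\,dz .
\]
Completing the square and using Fresnel's integral gives $\lambda_k^{1/2}|\tilde c_k|\to\sqrt{2\pi}/4\in(\frac12,1)$, uniformly in $\theta$. For large $k_0$ we therefore obtain the shears $S_k$ with $\xi_k=8^{-k}$, where $h_k$ is a translated cosine of amplitude in $[\frac12,1]$. These satisfy \eqref{eq:tv} and the bounds defining $\Gamma_n$. Lemma~\ref{lem:osc} and the proofs of (i) and (ii) apply unchanged.
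\end{proof}

\end{document}
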